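\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\IS}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newenvironment{graybox}{\begin{tcolorbox}[enhanced,frame hidden,arc=0pt,colback=black!10]}{\end{tcolorbox}}

\title{Limits of Local Degree Reduction on Sparse Graphs:\\ A Tight Round--Density Tradeoff for\\ Independent Sets on Regular Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
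\maketitle

\begin{abstract}
\setlength{\parskip}{0.4em}
The massively parallel (\MPC{}) algorithm of Behnezhad, Derakhshan, Hajiaghayi and Karp for maximal independent set on graphs of arboricity $\alpha$ rests on a local {\em degree reduction} step. If the maximum degree $\Delta$ exceeds a polynomial in $\alpha$ and $\log n$, then $O(1)$ rounds of the \local{} model cut the number of high-degree vertices by a factor of $\Delta^{\Omega(1)}$. We ask how much of this progress remains when degree and arboricity are comparable but the graph is still locally a tree.

We determine, up to absolute constant factors and for all $t\ge1$ and $d\ge 8$, the largest density of an independent set that a $t$-round local rule can find on the $d$-regular tree. It is $\Theta(\Phi(t,d)/d)$, where
\[
\Phi(t,d)=\min_{j}\ \binom{t+j-1}{j}\cdot\ln^{(j+1)} d
\]
and $j\ge0$ ranges over the values for which the iterated logarithm is at least $2$. Thus the optimum is $\Theta((\log^* d)^{t-1}/d)$ for every fixed $t$, and $\Theta(\log d/\log\log d)$ rounds are necessary and sufficient to reach density $\Omega(\log d/d)$. To our knowledge, the answer was known only for one round and for an unbounded number of rounds.

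It follows that a constant-round \local{} degree reduction step of the above strength requires $\Delta\ge\alpha^{1+\Omega(1)}$, even on graphs of arbitrarily large girth. All bounds are unconditional. They concern \local{} algorithms and their simulations, not arbitrary \MPC{} algorithms.
\end{abstract}

\section{Introduction}

Many fast algorithms in the {\em Massively Parallel Computation} (\MPC{}) model with $n^{\epsilon}$ space per machine are compressed simulations of distributed algorithms. A machine gathers the $t$-hop of a vertex and then runs $t$ rounds of a \local{} algorithm on it. What such a simulation achieves depends on how much progress $t$ local rounds can make.

Behnezhad, Derakhshan, Hajiaghayi and Karp~\cite{BDHK} showed that sparsity permits a great deal of progress. For graphs of arboricity $\alpha$ they compute a maximal independent set (MIS) or a maximal matching in $O(\sqrt{\log\alpha}\log\log\alpha+\log^2\log n)$ rounds of \MPC{}. Ghaffari, Grunau and Jin~\cite{GGJ} later lowered the second term to $O(\log\log n)$. Both algorithms use a subroutine of Barenboim, Elkin, Pettie and Schneider~\cite{BEPS}. Provided that $\Delta\ge\max\{(5\alpha)^{16},\mathrm{poly}\log n\}$, it finds in $O(1)$ local rounds an independent set whose removal, together with its neighbors, divides the number of vertices of degree above $\sqrt\Delta$ by $\Delta^{\Omega(1)}$.

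This decay serves two purposes in~\cite{BDHK}. It brings the maximum degree down to $\sqrt\Delta$ in $O(\log_\Delta n)$ local rounds. It also frees the memory in which the neighborhoods of the remaining vertices are stored, which keeps the total space near-linear. Both benefits end once the degree is polynomial in $\alpha$, and this is where the dependence on $\alpha$ comes from.

A $d$-regular graph of large girth is the natural test for going further. Its arboricity is about $d/2$, yet every neighborhood that the algorithm sees is a tree. Moreover, Khoury and Schild~\cite{KSfast} recently found that on such graphs two rounds already remove all but a $o(1)$ fraction of the vertices. This raises the following question.

\begin{quote}\itshape
How much progress towards an MIS can $t$ local rounds make on a locally tree-like graph whose degree is comparable to its arboricity?
\end{quote}

\paragraph{A complete tradeoff for regular graphs.} We answer this question for regular graphs and every $t$. Write $L_0=\ln d$ and $L_{i+1}=\ln L_i$. For $t\ge 1$ and $d\ge8$ define
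\[
\Phi(t,d)=\min\Big\{\tbinom{t+j-1}{j}\,L_j \;:\; j\ge0,\ L_j\ge2\Big\}.
\]
We prove that the best density of an independent set after $t$ rounds is $\Theta(\Phi(t,d)/d)$. As long as $\Phi(t,d)$ is at most a small constant times $\log d$, the smallest possible fraction of remaining vertices is $e^{-\Theta(\Phi(t,d))}$. The function $\Phi$ passes through infinitely many regimes, some of which are shown below.

\begin{center}
\begin{tabular}{l|l|l}
Rounds $t$ & $d\times{}$optimal density & Earlier work\\\hline
$1$ & $\Theta(1)$ & known \cite{Luby,ABI,BHR}\\
$2$ & $\Theta(\log^* d)$ & algorithm in \cite{KSfast}\\
any constant & $\Theta((\log^* d)^{t-1})$ & \\
$L_2\le t\le L_1/L_2$ & $\Theta(t^2\log\log\log d)$ & \\
$L_1\le t\le L_0/L_1$ & $\Theta(t\log\log d)$ & \\
$t\ge L_0/L_1$ & $\Theta(\log d)$ & known as $t\to\infty$ \cite{LW,RV}
\end{tabular}
\end{center}

\paragraph{Consequences for degree reduction.} The tradeoff limits three aspects of the MIS algorithm of~\cite{BDHK}; Theorem~\ref{thm:reduction} has the precise statements. First, a polynomial gap between $\Delta$ and $\alpha$ is necessary for the constant-round step, even at arbitrarily large girth. Second, $O(\log_\Delta n)$ local rounds is optimal for going from degree $\Delta$ to $\sqrt\Delta$ whenever $\log\Delta\ge\sqrt{\log n\log\log n}$, and a single complete tree is a hard instance. Third, on $\Delta$-regular graphs of large girth with $m$ edges, $o(\log\Delta/\log\log\Delta)$ local rounds free almost no memory. Even the $2$-hops of the remaining vertices have expected total size $m\Delta^{1-o(1)}$.

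We do not prove a round lower bound for arbitrary \MPC{} algorithms. With polynomially many machines, any unconditional super-constant bound would separate $\mathsf{NC}^1$ from $\mathsf P$~\cite{RVW}. For component-stable algorithms, the $\log\log n$ term of~\cite{GGJ} is already known to be conditionally optimal~\cite{GKU}.

\subsection{The Model}\label{sec:model}

Let $T_d$ be the infinite $d$-regular tree. Every vertex holds an independent uniform {\em label} in $[0,1]$, which serves as its random tape. A {\em $t$-round rule} is a measurable function from labeled $t$-hops to $\{0,1\}$ that is invariant under isomorphisms fixing the center. The same function is applied at every vertex. It is an {\em independent set rule} if the set $\IS$ of vertices with output $1$ is almost surely independent. Its {\em density} is $\Pr[v\in\IS]$, and $\rho(t,d)$ denotes the supremum of the densities of $t$-round independent set rules. A rule can be run, with the same density, on any $d$-regular graph of girth larger than $2t+2$.

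A vertex {\em survives} if neither it nor any of its neighbors is in $\IS$. The surviving vertices induce the {\em residual graph}.

In Theorem~\ref{thm:reduction} we consider general randomized \local{} algorithms on $n$-vertex graphs. These know $n$, $\Delta$ and $\alpha$, may use port numbers and distinct IDs from $\{1,\dots,n^3\}$, and need to output an independent set only with probability $1-1/n$. Turning such an algorithm into a rule costs two extra rounds.

\subsection{Further Related Work}

\noindent\textbf{Local independent sets.} Density $(1-o(1))\ln d/d$ is achievable with sufficiently many rounds~\cite{Shearer,LW}. Rahman and Vir\'ag~\cite{RV} proved that no local rule does asymptotically better. Nibble algorithms such as that of Pettie and Su~\cite{PS} gain $\Theta(1/d)$ per round, so they take order $\log d$ rounds to reach this range. Boppana, Halld\'orsson and Rawitz~\cite{BHR} determined the power of one round and raised the question of what more rounds can achieve. The closest algorithm to ours is the two-round algorithm of Khoury and Schild~\cite{KSfast}, which has density $\Omega(\log^* d/d)$ on regular triangle-free graphs. Our construction applies their idea recursively, and our impossibility result shows that their algorithm is optimal up to a constant factor.

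\medskip\noindent\textbf{\local{} lower bounds.} The $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW} holds for MIS on trees~\cite{BGKO}, but it relies on very irregular degrees. On regular trees, round elimination gives the randomized bound $\Omega(\min\{\Delta,\log_\Delta\log n\})$~\cite{BBKO}. For matchings, Khoury and Schild~\cite{KSmatch} showed that $t$ rounds leave an $e^{-O(t)}$ fraction of a regular tree unmatched. This also limits MIS on line graphs. It cannot extend to MIS on trees, where faster decay is possible.

\medskip\noindent\textbf{Entropy methods.} Lemmas~\ref{lem:edge} and~\ref{lem:star} are variants of the edge--vertex and star entropy inequalities for factors of i.i.d.~\cite{Bowen,RV,BS,BGH}. We prove them directly. The closest impossibility proof to ours is the $\Omega(\log n/\log\log n)$ bound for MIS by Khoury and Schild~\cite{KSlog}. They replace the vertices of $T_d$ by cliques joined by random bipartite graphs, and show that $t$ rounds occupy an $O(t\log d/d)$ fraction of the cliques. Their proof also telescopes entropy over the layers of a view, tracks the square root of a conflict probability, and charges each output to one round. On the plain tree that bound would say nothing new, since the density is $O(\log d/d)$ for every $t$. Our additional ingredients are a discount for unlikely vertices (Lemma~\ref{lem:early}) and a classification by many thresholds at once.

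\section{Technical Overview}

We first state the results and then describe the ideas behind them.

\begin{graybox}
\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that for all $t\ge1$ and $d\ge8$,
\[
c\cdot\frac{\Phi(t,d)}{d}\ \le\ \rho(t,d)\ \le\ 80\cdot\frac{\Phi(t,d)}{d}.
\]
\end{theorem}
\end{graybox}

\begin{theorem}\label{thm:survival}
Let $d$ be sufficiently large, let $t\ge1$, and write $\Phi=\Phi(t,d)$.
\begin{enumerate}
\item Under some $t$-round independent set rule on $T_d$, each vertex survives with probability at most $e^{-\Omega(\Phi)}$.
\item Suppose $\Phi\le10^{-4}\ln d$ and let $\gamma=e^{-324\Phi}$. Under every $t$-round independent set rule on $T_d$, each vertex has probability at least $\gamma$ of surviving with residual degree at least $\gamma d$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:reduction}
Let $\Delta$ be sufficiently large, let $t+2\le10^{-4}\ln\Delta/\ln\ln\Delta$, and let $\gamma=e^{-324\Phi(t+2,\Delta)}$. Consider any $t$-round randomized \local{} algorithm that outputs an independent set with probability at least $1-1/n$. Run it with uniformly random distinct IDs and with ports ordered by ID.
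\begin{enumerate}
\item For each integer $1\le\alpha\le\Delta/2$, there are graphs of maximum degree $\Delta$, arboricity at most $\alpha$ and arbitrarily large girth on which, in expectation, at least $\frac\gamma4(\alpha/\Delta)^{t+4}\,n$ vertices have residual degree above $\sqrt\Delta$.
\item For each $n\ge\Delta^{t+5}$, there is an $n$-vertex forest of maximum degree $\Delta$ on which some vertex has residual degree above $\sqrt\Delta$ with probability at least $\gamma/2>1/\Delta$.
\item On every $\Delta$-regular graph with $m$ edges and girth above $2t+9$, the $2$-hops of the vertices in the residual graph have expected total size at least $\gamma^3\Delta m$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\Phi(t,\Delta)\le t\ln\ln\Delta$, so $\gamma=\Delta^{-o(1)}$ whenever $t=o(\log\Delta/\log\log\Delta)$. By part~1, a constant-round step that gains a factor $\Delta^{\Omega(1)}$ needs $\Delta/\alpha\ge\Delta^{\Omega(1)}$. By part~2, reducing the degree from $\Delta$ to $\sqrt\Delta$ with high probability takes $\Omega(\min\{\log_\Delta n,\log\Delta/\log\log\Delta\})$ rounds.
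\end{remark}

\paragraph{Why rules are slow.} Reveal the labels around a vertex $v$ one layer at a time, and follow the conditional probability that $v\in\IS$. Suppose the density is $k/d$. If all vertices decided independently before anything is revealed, a selected vertex would have $k$ selected neighbors on average. All of these conflicts must be gone after $t$ layers.

Removing conflicts costs entropy, and two facts govern the cost. A vertex whose conditional probability has reached $\theta$ has only about $\ln(1/\theta)$ entropy left to spend. A neighbor whose conditional probability is still below $\theta'$ is expensive to avoid, because one unit of conflict is spread over $1/\theta'$ such neighbors. Hence, if $1/\theta'\gg\ln(1/\theta)$, vertices whose probabilities lie between $\theta$ and $\theta'$ can do almost nothing about their conflicts with each other.

This suggests the thresholds $L_0^{-4},L_1^{-4},\dots,L_{j-1}^{-4}$. The {\em profile} of $v$ lists the times at which its conditional probability first crosses each of them. Vertices with the same profile can hardly avoid each other before the last crossing, and after it they have only $O(L_j)$ entropy left. So a typical profile contributes density $O(L_j/d)$. Profiles whose last crossing occurs in the final round contribute less, and there are $\binom{t+j-1}{j}$ others.

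\paragraph{Why the bound is achieved.} Take two random sets of vertices, red and blue, and let the blue vertices give way to the red ones. A blue vertex has two options. It can wait until the red vertices have found their independent set, which is slow. Or it can quit at once if it has any red neighbor. This takes one round, after which both colors work in parallel, but the blue set must start out exponentially denser than the red one.

Let $N(t,h)$ be $d$ times the density achievable in $t$ rounds from a random set whose average degree is a tower of height $h$. The second option suggests Pascal's recurrence $N(t,h)\ge N(t,h-1)+N(t-1,h)$, which explains the binomial coefficient. Waiting is used only at the bottom of the recursion, where it helps supply the factor $L_j$.

\section{Basic Information-Theoretic Tools}

Entropy $\Ent$ and mutual information $\MI$ are measured in nats. A bit with mean $x$ has entropy at most $x\ln(e/x)$. If $A_1,\dots,A_d$ are independent given $C$, then the chain rule gives
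\begin{equation}\label{eq:super}
\sum_i\MI(X;A_i\mid C)\le\MI(X;A_1,\dots,A_d\mid C).
\end{equation}

\subsection{The Information Budget}

Let $B_s(v)$ denote the labels within distance $s$ of $v$. For an edge $uv$ and $s\ge0$, let $F_s(u\to v)$ denote the labels at distance exactly $s+1$ from $u$ that lie on $v$'s side of the edge. Let $E_s$ denote the labels common to $B_s(u)$ and $B_s(v)$. Then $E_0$ is empty, and we have the disjoint unions
\begin{equation}\label{eq:views}
B_s(u)=E_s\cup F_s(v\to u),\qquad E_{s+1}=B_s(u)\cup F_s(u\to v).
\end{equation}
Fix a rule with outputs $(X_v)_v$ and define
\[
\iota_s=\MI\big(X_u;F_s(u\to v)\mid B_s(u)\big).
\]
By symmetry, $\iota_s$ is the same for every directed edge.

\begin{lemma}\label{lem:edge}
For every $r\ge0$ we have $\sum_{s\ge r}\iota_s\le\frac1d\Ent(X_u\mid B_r(u))$ and $\MI(X_u;X_v\mid E_r)\le\frac2d\Ent(X_u\mid B_r(u))$.
\end{lemma}
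\begin{proof}
The $d$ sets $F_s(u\to v)$ are independent, and together they extend $B_s(u)$ to $B_{s+1}(u)$. By~\eqref{eq:super}, $d\,\iota_s\le\Ent(X_u\mid B_s(u))-\Ent(X_u\mid B_{s+1}(u))$. Summing over $s\ge r$ proves the first claim.

Write $A=F_s(v\to u)$ and $A'=F_s(u\to v)$. By the chain rule and~\eqref{eq:views},
\begin{align*}
\MI(X_u;X_v\mid E_s)&\le\MI(X_u,A;X_v,A'\mid E_s)\\
&=\MI(A;A'\mid E_s)+\MI(X_u;A'\mid A,E_s)+\MI(A;X_v\mid A',E_s)+\MI(X_u;X_v\mid E_{s+1})\\
&=2\iota_s+\MI(X_u;X_v\mid E_{s+1}).
\end{align*}
The last term vanishes for large $s$, so the second claim follows from the first.
\end{proof}

We also need that the outputs around a vertex are nearly independent. The proof is deferred to Section~\ref{sec:star}.

\begin{lemma}\label{lem:star}
For every rule, $\sum_{u\in N(v)}\Ent(X_u)-\Ent\big((X_u)_{u\in N(v)}\big)\le3\,\Ent(X_v)$.
\end{lemma}

\subsection{The Cost of Removing Conflicts}

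Now let $X$ be a $t$-round independent set rule. Define the {\em conflict} of an edge $uv$ at time $s$ by
\[
Q_s=\E\big[\Pr[X_u=1\mid E_s]\cdot\Pr[X_v=1\mid E_s]\big].
\]
Given $E_s$, the views $B_s(u)$ and $B_s(v)$ are independent. Therefore we also have
\begin{equation}\label{eq:Q}
Q_s=\E\big[\Pr[X_u=1\mid B_s(u)]\cdot\Pr[X_v=1\mid B_s(v)]\big].
\end{equation}
In particular, $\sqrt{Q_0}$ is the density of $X$, and $Q_t=\E[X_uX_v]=0$.

\begin{lemma}\label{lem:late}
For every $r\ge0$ we have $Q_r\le\frac2d\Ent(X_u\mid B_r(u))$.
\end{lemma}
\begin{proof}
Condition on $E_r$. The joint law of $(X_u,X_v)$ gives no mass to $(1,1)$. If the product of its marginals gives this outcome mass $q$, then the divergence of the joint law from the product is at least $\ln\frac1{1-q}\ge q$. Averaging gives $Q_r\le\MI(X_u;X_v\mid E_r)$, and Lemma~\ref{lem:edge} applies.
\end{proof}

The next lemma is much stronger while the conditional probabilities are small.

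\begin{lemma}\label{lem:early}
Let $r\le r'$. Suppose that $\Pr[X_u=1\mid B_s(u)]\le\theta$ almost surely for all $r\le s<r'$. Then
\[
\sqrt{Q_r}\le\sqrt{Q_{r'}}+2\sqrt{(r'-r)\,\theta\,\Ent(X_u\mid B_r(u))/d}.
\]
\end{lemma}
\begin{proof}
Fix $r\le s<r'$. Let $p=\Pr[X_u=1\mid B_s(u)]$ and $p'=\Pr[X_u=1\mid E_{s+1}]$, and define $q,q'$ in the same way for $v$. Then $Q_s=\E[pq]$ by~\eqref{eq:Q}, and $Q_{s+1}=\E[p'q']$ by definition. We have
\[
\sqrt{pq}\le\sqrt{p'q'}+\sqrt q\,\big|\sqrt p-\sqrt{p'}\big|+\sqrt p\,\big|\sqrt q-\sqrt{q'}\big|.
\]
To see this, replace $p'$ and $q'$ by $\min\{p,p'\}$ and $\min\{q,q'\}$, which does not increase the right side, and then change one factor at a time.

By~\eqref{eq:views}, $\iota_s$ is the expected divergence of a Bernoulli($p'$) variable from a Bernoulli($p$) variable. This divergence is at least $(\sqrt p-\sqrt{p'})^2$, by the standard comparison with Hellinger distance. The same holds for $q$. Since $p,q\le\theta$, the triangle inequality in $L^2$ yields
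\[
\sqrt{Q_s}\le\sqrt{Q_{s+1}}+2\sqrt{\theta\iota_s}.
\]
Sum over $s$, and apply Cauchy--Schwarz and Lemma~\ref{lem:edge}.
\end{proof}

Finally, we record a standard fact. If $\tau$ is one part of a uniformly random composition of $N$ into $r$ nonnegative parts, then $\E\tau=N/r$ and $\E[\tau(\tau-1)]=\frac{2N(N-1)}{r(r+1)}$. Hence
\begin{equation}\label{eq:moments}
\E\tau=\mu\quad\text{and}\quad\E\tau^2\le\mu+2\mu^2,\qquad\text{where }\mu=N/r.
\end{equation}

\section{The Impossibility Result}\label{sec:impossible}

In this section we prove that $\rho(t,d)\le80\Phi(t,d)/d$. Fix a $t$-round independent set rule with output $\IS$ and density $m_0/d$.

\subsection{Warm-Up: A Bound That Ignores the Rounds}

If $m_0\ge1$, then Lemma~\ref{lem:late} with $r=0$ gives $(m_0/d)^2\le\frac2d\cdot\frac{m_0}d(1+L_0)$. Since $L_0\ge2$, in all cases
\begin{equation}\label{eq:m0}
m_0\le3L_0.
\end{equation}
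This known bound settles the case in which the minimum defining $\Phi$ is attained at $j=0$.

From now on, let $j\ge1$ attain the minimum. Since $L_j\ge2$, we have $L_{j-1}\ge e^2$ and $L_i\ge2L_{i+1}$ for all $i<j$. Therefore
\begin{equation}\label{eq:sums}
\sum_{i<j}\frac1{L_i}\le\frac2{L_{j-1}}\le1\qquad\text{and}\qquad\sum_{i<j}\frac1{L_i^2}\le\frac1{28}.
\end{equation}

\subsection{The Density of One Profile}

For $1\le i\le j$, define the threshold $\theta_i=L_{i-1}^{-4}=e^{-4L_i}$. Let $f_s(v)=\Pr[v\in\IS\mid B_s(v)]$. Let $\sigma_i(v)$ be the least $s\ge0$ with $f_s(v)\ge\theta_i$, or $\infty$ if there is none. If $v\in\IS$ then $f_t(v)=1$, so $\sigma_1(v)\le\dots\le\sigma_j(v)\le t$.

A {\em profile} is a sequence of integers $0\le s_1\le\dots\le s_j\le t$. Given a profile, set $s_0=0$ and
\[
\tau_i=s_{i+1}-s_i\quad(0\le i<j),\qquad W=\sum_{i<j}\frac{\tau_i}{L_i}.
\]

\begin{lemma}\label{lem:profile}
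For every profile,
\[
d\cdot\Pr\big[v\in\IS\text{ and }\sigma_i(v)=s_i\text{ for all }1\le i\le j\big]\ \le\ 18L_j\cdot\one[s_j<t]+20W+8W^2.
\]
\end{lemma}
\begin{proof}
For $0\le\ell\le j$, let $A_\ell$ be the event that $\sigma_i(v)=s_i$ for all $1\le i\le\ell$. This event is determined by $B_{s_\ell}(v)$. Let $X^\ell_v$ indicate that $v\in\IS$ and $A_\ell$ holds. Each $X^\ell$ is a $t$-round independent set rule. Denote its density by $m_\ell/d$, so that our goal is to bound $m_j$. Define
\[
U=\max\Big\{1,\ \max_{0\le i\le j}m_i/L_i\Big\},\qquad\Lambda=1+\ln U.
\]
We first show that for every $1\le\ell\le j$,
\begin{equation}\label{eq:claim}
m_\ell\le18L_\ell\cdot\one[s_\ell<t]+2\Lambda W.
\end{equation}
We may assume that $m_\ell>W$. Below, $Q_s$ refers to the rule $X^\ell$.

\medskip\noindent\textbf{The remaining entropy.} For $1\le i\le\ell$ we have $m_i/d=\E[f_{s_i}(v)\one_{A_i}]\ge\theta_i\Pr[A_i]$. Since $X^\ell_v$ vanishes outside $A_i$,
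\begin{equation}\label{eq:entropy}
\Ent(X^\ell_v\mid B_{s_i}(v))\le\Ent(X^\ell_v\mid\one_{A_i})\le\frac{m_\ell}d\ln\frac{e\Pr[A_i]}{m_\ell/d}\le\frac{m_\ell}d\Big(1+4L_i+\ln\frac{m_i}{m_\ell}\Big).
\end{equation}
For $i=0$ we use $\Ent(X^\ell_v)\le\frac{m_\ell}d(1+L_0+\ln\frac1{m_\ell})$ instead.

Consider $0\le i<\ell$ with $\tau_i\ge1$. Then $m_\ell>W\ge1/L_i$, so $\ln(1/m_\ell)\le L_i$. Also $\ln m_i\le\ln U+L_i$. Thus
\begin{equation}\label{eq:entropy2}
\Ent(X^\ell_v\mid B_{s_i}(v))\le\frac{m_\ell}d(7L_i+\ln U)\le\frac{m_\ell}d\cdot7L_i\Lambda.
\end{equation}

\noindent\textbf{Before the last crossing.} Let $i<\ell$ and $s<s_{i+1}$. If $f_s(v)\ge\theta_{i+1}$, then $\sigma_{i+1}(v)\le s$ and hence $X_v^\ell=0$. Otherwise $\Pr[X^\ell_v=1\mid B_s(v)]\le f_s(v)<\theta_{i+1}$. So Lemma~\ref{lem:early} applies between times $s_i$ and $s_{i+1}$ with $\theta=L_i^{-4}$. By~\eqref{eq:entropy2}, Cauchy--Schwarz and~\eqref{eq:sums},
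\[
\sqrt{Q_0}-\sqrt{Q_{s_\ell}}\le\frac{2\sqrt{7\Lambda m_\ell}}d\sum_{i<\ell}\frac1{L_i}\sqrt{\frac{\tau_i}{L_i}}\le\frac{\sqrt{\Lambda m_\ell W}}d.
\]

\noindent\textbf{After the last crossing.} If $s_\ell=t$, then $Q_{s_\ell}=0$. Otherwise, Lemma~\ref{lem:late} and~\eqref{eq:entropy} with $i=\ell$ give $Q_{s_\ell}\le2m_\ell(1+4L_\ell)/d^2\le9L_\ell m_\ell/d^2$. Since $\sqrt{Q_0}=m_\ell/d$, we obtain
\[
\sqrt{m_\ell}\le3\sqrt{L_\ell}\cdot\one[s_\ell<t]+\sqrt{\Lambda W}.
\]
Squaring proves~\eqref{eq:claim}.

\medskip\noindent\textbf{Bounding $\Lambda$.} By~\eqref{eq:m0}, \eqref{eq:claim} and $L_\ell\ge2$, we have $U\le18+\Lambda W$. Also $\Lambda\le2\sqrt U$. Hence $U\le18+2W\sqrt U$, which implies $\sqrt U\le2W+5$ and $\Lambda\le4W+10$. Substituting this into~\eqref{eq:claim} with $\ell=j$ completes the proof.
\end{proof}

\subsection{Summing over Profiles}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
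Exactly $P=\binom{t+j-1}j$ profiles have $s_j<t$. The total number of profiles is $\binom{t+j}j=P\cdot\frac{t+j}t$.

For a uniformly random profile, $(\tau_0,\dots,\tau_{j-1},t-s_j)$ is a uniformly random composition of $t$ into $j+1$ parts. Let $\mu=t/(j+1)$ and $S=\sum_{i<j}1/L_i$. By~\eqref{eq:moments} and Cauchy--Schwarz,
\[
\E W=\mu S,\qquad\E W^2\le S^2(\mu+2\mu^2).
\]
The $j$-th term in the definition of $\Phi$ is at most the $(j-1)$-th, so $\frac{t+j-1}jL_j\le L_{j-1}$. As $L_j\ge2$, this gives $L_{j-1}\ge(t+j)/j$. By~\eqref{eq:sums}, $S\le1$ and $\mu S\le\frac{2t}{t+j}\le2$. Therefore $\E W^2\le5\mu S$, and
\[
\E[20W+8W^2]\le60\mu S\le\frac{120t}{t+j}.
\]
Every vertex of $\IS$ has exactly one profile. Summing Lemma~\ref{lem:profile} over all profiles gives
\[
m_0\le18PL_j+120P\le78PL_j\le80\,\Phi(t,d).\qedhere
\]
\end{proof}

\section{An Optimal Local Algorithm}\label{sec:algorithm}

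We now construct a rule of density $\Omega(\Phi(t,d)/d)$, without optimizing constants. If $d$ is bounded, then $\Phi(t,d)\le\ln d$ is bounded too, and it suffices to select the local minima of the labels. We therefore assume throughout this section that $L_0\ge C_0$, where $C_0=3e^{10}$.

\subsection{Schemes and Their Composition}

\begin{definition}
Let $0\le a\le d/4$. Make each vertex of $T_d$ {\em active} with probability $a/d$, independently of the other vertices and of the labels. The {\em cluster} of an active vertex is its component in the subgraph induced by the active vertices. A {\em $(t,a,k)$-scheme} selects an independent set of active vertices such that:
\begin{enumerate}
\item every active vertex decides by applying the same isomorphism-invariant function to its labeled $t$-hop within its cluster;
\item every vertex of $T_d$ is selected with probability at least $k/d$.
\end{enumerate}
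We call $a$ the {\em intensity} and $k$ the {\em yield}.
\end{definition}

A label supplies any number of independent coins, so a $(t,a,k)$-scheme gives a $t$-round independent set rule of density at least $k/d$. We may always increase $t$. We may also increase $a$, by letting active vertices drop out at random. By discarding selected vertices at random, we may make the density exactly $k/d$.

The empty scheme has parameters $(t,0,0)$. The {\em basic scheme} has intensity $1$ and selects the active vertices that have no active neighbor. Since $(1-1/d)^d\ge1/3$, it is a $(1,1,1/3)$-scheme.

\begin{lemma}\label{lem:compose}
Given a $(t_1,a_1,k_1)$-scheme and a $(t_2,a_2,k_2)$-scheme, there are schemes with the following parameters, provided that the new intensity is at most $d/4$:
\begin{align*}
\text{parallel:}&\quad\big(\max\{t_1,t_2+1\},\ a_1+a_2e^{4a_1},\ k_1+k_2\big),\\
\text{sequential:}&\quad\big(t_1+t_2+1,\ a_1+a_2e^{4k_1},\ k_1+k_2\big).
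\end{align*}
\end{lemma}
\begin{proof}
Make the density of the first scheme exactly $k_1/d$. Let $z=a_1$ in the parallel case and $z=k_1\le a_1$ in the sequential case. The new scheme is as follows, where the number $p$ is defined below.
\begin{enumerate}
\item Color the active vertices at random, so that every vertex of $T_d$ is red with probability $a_1/d$ and blue with probability $a_2e^{4z}/d$.
\item Run the first scheme on the red vertices to obtain $\IS_1$. Let $Z$ be the set of all red vertices in the parallel case, and let $Z=\IS_1$ in the sequential case.
\item A blue vertex with a neighbor in $Z$ quits. Any other blue vertex {\em stays} with probability $e^{-4z}/(1-p)^r$, where $r$ is its number of non-blue neighbors in $T_d$.
\item Run the second scheme, with fresh coins, on the vertices that stay. Call the result $\IS_2$ and output $\IS_1\cup\IS_2$.
\end{enumerate}
The output is independent because $\IS_1\subseteq Z$. A blue vertex knows whether it stays after one round in the parallel case and after $t_1+1$ rounds in the sequential case. This gives the stated numbers of rounds. All decisions use only the active cluster.

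It remains to show that $\IS_2$ has density at least $k_2/d$. Condition on the blue component $C$ of a blue vertex $v$. Each component of $T_d-C$ is a subtree whose root $w$ has exactly one neighbor in $C$. These subtrees are independent and identically distributed, each being conditioned only on its root not being blue. Red clusters avoid $C$, so whether $w\in Z$ is determined inside the subtree of $w$. The events $w\in Z$ are therefore independent, with a common probability
\[
p=\Pr[w\in Z\mid w\text{ is not blue and a given neighbor of }w\text{ is not red}]\le\frac{z/d}{(3/4)^2}\le\frac{2z}d\le\frac12.
\]
Hence $(1-p)^r\ge e^{-2pd}\ge e^{-4z}$, and step~3 is well defined. Moreover, given $C$, its vertices stay independently, each with probability exactly $e^{-4z}$.

It follows that the component of $v$ among the staying vertices has the same law as its cluster at intensity $a_2$. The second scheme looks only at this component, so $\Pr[v\in\IS_2]\ge k_2/d$.
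\end{proof}

\begin{lemma}\label{lem:iterate}
The following schemes exist whenever their intensity is at most $d/4$.
\begin{enumerate}
\item Given an $(s,a_s,k_s)$-scheme for each $s=1,\dots,t$, there is a $\big(t,\ \exp(4\sum_sa_s),\ \sum_sk_s\big)$-scheme.
\item Given a $(t,a,k)$-scheme and an integer $q\ge1$, there is a $\big(q(t+1),\ qae^{4qk},\ qk\big)$-scheme.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, start with scheme $1$. For $s=2,\dots,t$, compose scheme $s$ (red) in parallel with the $(s-1)$-round scheme built so far (blue). The intensities satisfy $b_1=a_1$ and $b_s=a_s+b_{s-1}e^{4a_s}$. Induction gives $b_s\le e^{4(a_1+\dots+a_s)}-1$.

For the second part, repeatedly compose a new copy (red) sequentially with the scheme built so far (blue). Now $b_1=a$ and $b_r=a+b_{r-1}e^{4k}\le rae^{4(r-1)k}$.
\end{proof}

\subsection{The Bottom of the Recursion}

\begin{lemma}\label{lem:bottom}
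Let $\lambda\ge e^{10}$ with $e^\lambda\le d/4$. For every integer $s\ge1$ there is an $(s,e^\lambda,k(s))$-scheme, where $k(s)=\frac1{360}\min\{\lambda,\ s\ln\lambda,\ s^2\}$.
\end{lemma}
\begin{proof}
If $s\le3$, use the basic scheme. Otherwise let $y=\lfloor\min\{s/4,(\ln\lambda)/10\}\rfloor\ge1$.

Applying Lemma~\ref{lem:iterate}(1) to $y$ basic schemes gives a $(y,e^{4y},y/3)$-scheme. Apply Lemma~\ref{lem:iterate}(1) again, with this scheme in positions $y+1,\dots,2y$ and the empty scheme in positions $1,\dots,y$. Since $4ye^{4y}\le e^{8y}\le\lambda^{0.8}$, we get a $(2y,\exp(\lambda^{0.8}),y^2/3)$-scheme.

Now apply Lemma~\ref{lem:iterate}(2) with $q=\lfloor\min\{s/(3y),\lambda/(4y^2)\}\rfloor\ge1$. The result takes $q(2y+1)\le s$ rounds. The logarithm of its intensity is at most $\ln\lambda+\lambda^{0.8}+\lambda/3\le\lambda$. Its yield is $qy^2/3\ge\min\{sy/18,\lambda/24\}$. This is at least $k(s)$, because $y\ge\min\{s/8,(\ln\lambda)/20\}$.
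\end{proof}

\subsection{The Main Algorithm}

The following lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:scheme}
For every $t\ge1$ there is a $(t,d^{1/3},\Omega(\Phi(t,d)))$-scheme.
\end{lemma}
\begin{proof}
Write $P_i=\binom{t+i-1}i$ and $z_i=P_{i+1}/P_i=1+\frac{t-1}{i+1}$. Let $i$ be the largest index with $L_i\ge C_0z_i$, or let $i=0$ if there is none. Set $z=z_i$ and $\lambda=L_i/3$. In both cases $L_i\ge C_0$, and
\begin{equation}\label{eq:choice}
2\le L_{i+1}<C_0z_{i+1}\le C_0z.
\end{equation}
The {\em level-$0$ scheme for time $s$} is the one from Lemma~\ref{lem:bottom}. By~\eqref{eq:choice}, its yield satisfies
\begin{equation}\label{eq:yield}
k(s)=\Omega\big(\min\{L_i,\ zL_{i+1}\}\big)\qquad\text{for all }s\ge z/2.
\end{equation}
Also, by the definitions of $z$ and $\Phi$,
\begin{equation}\label{eq:target}
P_i\cdot\min\{L_i,zL_{i+1}\}=\min\{P_iL_i,\ P_{i+1}L_{i+1}\}\ge\Phi(t,d).
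\end{equation}
If $i=0$, then $z=t$, $P_0=1$ and $e^\lambda=d^{1/3}$, so the level-$0$ scheme for time $t$ suffices.

Suppose $i\ge1$. For $r=1,\dots,i$, define the {\em level-$r$ scheme for time $s$} by Lemma~\ref{lem:iterate}(1). In each position $s'\le\min\{s,16^rz\}$ use the level-$(r-1)$ scheme for time $s'$, and in the other positions use the empty scheme. We claim that the level-$i$ scheme for time $t$ has the required parameters.

\medskip\noindent\textbf{Intensity.} Let $M_0=e^{L_i}$ and $M_r=e^{M_{r-1}}$, so that $M_i=d$. Since $L_i\ge C_0z$, we have $M_0^{2/3}\ge192z$ and $M_r^{2/3}\ge16M_{r-1}^{2/3}$. Hence $M_{r-1}^{2/3}\ge12\cdot16^rz$ for all $r\ge1$.

We show by induction that all level-$r$ schemes have intensity at most $M_r^{1/3}$. For $r=0$ this holds by the choice of $\lambda$. For $r\ge1$ the intensity is at most
\[
\exp\big(4\cdot16^rz\cdot M_{r-1}^{1/3}\big)\le\exp(M_{r-1}/3)=M_r^{1/3}.
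\]
In particular, all intensities are at most $d^{1/3}\le d/4$, so every composition is allowed.

\medskip\noindent\textbf{Yield.} Unrolling the recursion, the yield is the sum of $k(s_1)$ over all sequences $1\le s_1\le\dots\le s_i\le t$ that satisfy $s_r\le16^rz$ for every $r$. Without these caps there are $P_i$ sequences, and they correspond to the compositions of $t-1$ into $i+1$ parts. Choose one uniformly at random. By~\eqref{eq:moments} with $\mu=z-1$,
\[
\E s_r=1+r\mu\le rz,\qquad\E s_1=z,\qquad\E s_1^2\le1+3\mu+2\mu^2\le2z^2.
\]
By Markov's inequality, some cap is violated with probability at most $\sum_{r\ge1}r16^{-r}=16/225$. By the Paley--Zygmund inequality, $s_1\ge z/2$ with probability at least $1/8$. So at least $P_i/20$ sequences obey the caps and have $s_1\ge z/2$. By~\eqref{eq:yield} and~\eqref{eq:target}, the yield is $\Omega(\Phi(t,d))$.
\end{proof}

\section{Consequences for Degree Reduction}

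\subsection{The Residual Graph of a Rule}

\begin{proof}[Proof of Theorem~\ref{thm:survival}]
For part~1, take the scheme of Lemma~\ref{lem:scheme}, and let $k=\Omega(\Phi)$ be its yield. Given that $v$ is inactive, its $d$ neighbors are selected independently, each with some probability $p$. Two given adjacent vertices are both active with probability $d^{-4/3}$, so $k/d\le p+d^{-4/3}$. Hence $v$ survives with probability at most
\[
(1-p)^d+d^{-2/3}\le\exp(-k+d^{-1/3})+d^{-2/3}.
\]
For large $d$ this is $e^{-\Omega(\Phi)}$, since $2\le\Phi\le\ln d$.

For part~2, let $X$ be the rule and $x$ its density. Theorem~\ref{thm:main} gives $x\le80\Phi/d\le(\ln d)/d$, so $\Ent(X_v)=O(\ln^2d/d)$. The left side of Lemma~\ref{lem:star} is the divergence of the law of $(X_u)_{u\in N(v)}$ from the product of its marginals. By Pinsker's inequality,
\[
\Pr[v\text{ survives}]\ge(1-x)^d-\sqrt{3\Ent(X_v)/2}-x\ge e^{-160\Phi}-d^{-1/3}\ge e^{-161\Phi}.
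\]
The last step uses $2\le\Phi\le10^{-4}\ln d$.

The indicator of survival is itself a rule. By Lemma~\ref{lem:edge} with $r=0$, its values at two adjacent vertices have mutual information at most $2/d$. By Pinsker's inequality again, both vertices survive with probability at least
\[
e^{-322\Phi}-d^{-1/2}\ge e^{-323\Phi}\ge2\gamma.
\]
Let $D$ be the residual degree of $v$, with $D=0$ if $v$ does not survive. Then $2\gamma d\le\E D\le\gamma d+d\Pr[D\ge\gamma d]$, and the claim follows.
\end{proof}

\subsection{General \local{} Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We have $\Phi(t+2,\Delta)\le(t+2)\ln\ln\Delta\le10^{-4}\ln\Delta$. So Theorem~\ref{thm:survival}(2) applies to $(t+2)$-round rules on $T_\Delta$. Also $\gamma\ge\Delta^{-0.04}$, and hence $\gamma\Delta>\sqrt\Delta$.

Fix an $n$-vertex input graph. Call a vertex {\em deep} if the subgraph induced by its $(t+4)$-hop is isomorphic, as a rooted graph, to a $(t+4)$-hop in $T_\Delta$. We claim that a deep vertex has residual degree at least $\gamma\Delta$ with probability at least $\gamma/2$.

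To prove this, define a rule as follows. Every vertex draws a uniform ID in $\{1,\dots,n^3\}$ and a random tape from its label, and ports are ordered by ID. A vertex becomes a {\em candidate} if the IDs in its $(t+1)$-hop are distinct and the algorithm, run with the parameters of the input graph, selects it. It joins $\IS$ if it is a candidate and none of its neighbors is. This is a $(t+2)$-round independent set rule on $T_\Delta$.

Run the same procedure on the input graph. The residual degree of a vertex depends only on its $(t+4)$-hop, so a deep vertex has residual degree at least $\gamma\Delta$ with probability at least $\gamma$. With probability at least $1-2/n$, all IDs are distinct and the algorithm outputs an independent set, in which case the procedure and the algorithm agree. Since $n>\Delta$, we have $\gamma-2/n\ge\gamma/2$. Conditioning on distinct IDs proves the claim.

\medskip\noindent\textbf{Part 1.} Let $r=t+4$. Take a graph with layers $V_0,\dots,V_r$ and biregular bipartite graphs between consecutive layers, as follows. Each vertex of $V_0$ has $\Delta$ neighbors in $V_1$. For $i\ge1$, each vertex of $V_i$ has $\alpha$ neighbors in $V_{i-1}$ and, if $i<r$, has $\Delta-\alpha$ neighbors in $V_{i+1}$. Such a graph exists for suitable layer sizes. Every finite graph has finite covers of arbitrarily large girth, and covers preserve this structure. So we may make the girth as large as we wish, and in particular larger than $2r+1$.

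Let each vertex number its edges to the previous layer by $1,\dots,\alpha$. The edges with a given number form a forest, so the arboricity is at most $\alpha$. Every vertex of $V_0$ is deep. Finally, $|V_{i+1}|\le(\Delta/\alpha)|V_i|$ and $\Delta/\alpha\ge2$, so $n\le2(\Delta/\alpha)^r|V_0|$. The claim now gives part~1.

\medskip\noindent\textbf{Part 2.} Take the $(t+4)$-hop of a vertex of $T_\Delta$, which has at most $\Delta^{t+5}$ vertices, and add isolated vertices. Its center is deep.

\medskip\noindent\textbf{Part 3.} Every vertex is deep. A vertex of residual degree $D$ places $D$ edges in the $2$-hop of each of its $D$ neighbors. As there are no triangles, no edge is counted twice in the same $2$-hop. The expected total size is thus at least $n\cdot\frac\gamma2\cdot(\gamma\Delta)^2=\gamma^3\Delta m$.
\end{proof}

\section{Near-Independence Around a Vertex}\label{sec:star}

\noindent\textbf{Lemma~\ref{lem:star}.} (restated) {\em For every rule, $\sum_{u\in N(v)}\Ent(X_u)-\Ent\big((X_u)_{u\in N(v)}\big)\le3\,\Ent(X_v)$.}

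\begin{proof}
Write $Y=(X_u)_{u\in N(v)}$ and $H_s=\Ent(X_v\mid B_s(v))$, and let $B_{-1}(v)$ be empty. For $s\ge-1$ define
\[
C_s=\sum_{u\in N(v)}\Ent(X_u\mid B_s(v))-\Ent(Y\mid B_s(v)).
\]
We must bound $C_{-1}$, and we know that $C_s=0$ for large $s$.

Apply~\eqref{eq:super} to the labels of the $d$ neighbors of $u$. By symmetry, $\MI(X_u;B_0(v))\le\Ent(X_u)/d$. Hence $C_{-1}-C_0\le\sum_u\MI(X_u;B_0(v))\le\Ent(X_v)$.

For $s\ge0$, let $A_u=F_s(v\to u)$ and $A=(A_u)_{u\in N(v)}$. By~\eqref{eq:super}, $\MI(Y;A\mid B_s(v))\ge\sum_u\MI(X_u;A_u\mid B_s(v))$. Therefore
\[
C_s-C_{s+1}=\sum_u\MI(X_u;A\mid B_s(v))-\MI(Y;A\mid B_s(v))\le\sum_u\MI(X_u;A\mid B_s(v),A_u).
\]
By~\eqref{eq:views}, $B_s(v)\cup A_u=B_s(u)\cup F_s(u\to v)$. The part of $A$ outside $A_u$ is $F_{s+1}(u\to v)$. So the term for $u$ is at most
\[
\MI\big(X_u;\,F_s(u\to v),F_{s+1}(u\to v)\mid B_s(u)\big)\le\frac{H_s-H_{s+2}}d,
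\]
where we applied~\eqref{eq:super} to the $d$ branches at $u$. Summing over $u$ and over $s\ge0$ gives $C_0\le H_0+H_1\le2\,\Ent(X_v)$. Hence $C_{-1}\le3\,\Ent(X_v)$.
\end{proof}

\end{document}
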